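# Sharp Windup Bounds for Primal-Dual Fault-Tolerant Control under Intermittent Faults: Application to DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the state of a primal-dual fault-tolerant control loop can become when faults appear and clear repeatedly. The plant switches among finitely many strictly passive linear modes with a common storage function. Each mode has a smooth, strongly convex cost and affine constraints that are regular, i.e., strictly feasible with independent equalities. For a collocated interconnection, the worst-case peak over a horizon $t$, under average dwell time $T$ with a large enough chatter bound, has order $\min(t,T^{-2})^\gamma$. The exponent depends only on the constraints. It is $0$ if every convex combination of the constraint systems is regular. Otherwise it is a rational number in $[1/2,1]$, and every such number occurs. For $\gamma=1/2$ the lower bound needs a disturbance, which may be arbitrarily small. For the interconnection of Syed, Machado and Schiffer with a large storage weight $c$, the same law holds for dwell times above a constant multiple of $c^{-2}$, and an exponentially unstable example shows that this order is sharp. In a two-bus DC microgrid, alternating between two strictly feasible modes can produce an arbitrarily large overvoltage command.

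**Index Terms.** Fault-Tolerant Control, Primal-Dual Dynamics, Switched Systems, Dwell Time, Windup, Microgrids.

## I. Introduction

Active fault-tolerant control (FTC) reconfigures the controller of a cyber-physical system (CPS) once a fault has been diagnosed. Syed, Machado and Schiffer [1] do this by writing the post-fault model and limits into a steady-state optimization problem. They then interconnect the passive plant with the augmented primal-dual gradient dynamics (Aug-PDGD) of Qu and Li [2]. For consecutive faults, [1, Remark 1] prescribes a sufficient dwell time. Intermittent faults, such as a loose contact, need not respect it. This raises the question of what happens to the loop when faults recur faster.

Tracking bounds for primal-dual flows are available when the problem data move at bounded speed [3], [4]. For switched plants and objectives, [5]–[8] give sufficient conditions based on common Lyapunov functions or slow switching. With equality constraints, a quadratic cost and zero data, the dynamics reduce to the error model of adaptive control. Its uniform asymptotic stability was characterized by Morgan and Narendra [9], and its drift under disturbances is well known [10]. In online optimization, Neely and Yu [11] bound the multipliers when all constraints share one Slater point. Requiring instead that each *mixture* of an opponent's actions admit a feasible response goes back to Blackwell [12] (see also [13]), where the response is computed from a minimax problem.

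To our knowledge, these results determine neither when the Aug-PDGD stays bounded under arbitrary switching of its constraint matrix, nor how fast it grows otherwise. We make the following contributions, under Assumptions 1–3 below.

- We define an exponent $\gamma$ from the convex combinations of the constraint systems. Its possible values are exactly $0$ and the rationals in $[1/2,1]$.
- For a collocated interconnection, we prove matching upper and lower bounds of order $\min(t,T^{-2})^\gamma$ on the worst-case peak. When $\gamma=1/2$, the lower bound uses an arbitrarily small disturbance. In the presence of disturbances, the loop is therefore uniformly bounded under arbitrary switching if and only if every mixture is regular.
- For the interconnection of [1] with a large weight $c$, we prove the same law down to dwell times of order $c^{-2}$. Below that order the loop can be exponentially unstable.
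- For DC microgrids with fixed capacitances and inductances, we show that input limits alone never cause windup, whereas a load-voltage limit can.

### Notation

We write $|\cdot|$ for the Euclidean and induced norms and $\mathbf e_j$ for the coordinate vectors. The probability simplex in $\mathbb R^N$ is $\Delta$. For mode-dependent data $Z_i$ and $\alpha\in\Delta$, we set $Z_\alpha=\sum_i\alpha_iZ_i$.

The letters $C$ and $a$ denote large and small positive constants that may change from line to line. They may depend on the problem data and on the fixed parameters $\eta,\rho,k,N_0,r_0,\bar w$ below. They do not depend on $t$, $T$, $c$, the switching signal or the solution.

## II. Switched CPS Model

### A. Plant and steady-state problems

The fault status is a piecewise constant signal $\sigma:[0,\infty)\to\{1,\dots,N\}$ with finitely many switches on bounded intervals. The plant is

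$$\dot x=A_\sigma x+B_\sigma u+d_\sigma,\qquad y=B_\sigma^\top Px. \tag{1}$$

**Assumption 1.** $P\succ0$, and $A_i^\top P+PA_i\prec0$ for all $i$. □

Thus the modes are strictly passive with a common storage function. In mode $i$, the desired steady state solves

$$\min_\xi J_i(\xi)\quad\text{s.t.}\quad R_{\mathrm{eq},i}\,\xi=b_{\mathrm{eq},i},\quad R_{\mathrm{in},i}\,\xi\le b_{\mathrm{in},i}. \tag{2}$$

The numbers of rows, $n_{\mathrm{eq}}$ and $n_{\mathrm{in}}$, do not depend on $i$, and we stack the constraint data as $(R_i,b_i)$. The vector $\xi$ contains two disjoint blocks of coordinates, $\hat u=M_u\xi$ and $\hat y=M_y\xi$. In [1], $\xi=\mathrm{col}(\hat x,\hat y,\hat u)$ and the equalities include the steady-state equations of (1). A fault in the plant therefore changes $R_i$.

**Assumption 2.** Each $J_i$ is $\mu$-strongly convex and has a globally Lipschitz gradient. □

We call a constraint system $(R,b)$ *regular* if its equality rows are linearly independent and some solution of the equalities satisfies all inequalities strictly. Let $\mathcal K=\mathbb R^{n_{\mathrm{eq}}}\times\mathbb R_{\ge0}^{n_{\mathrm{in}}}$. By Motzkin's theorem of the alternative, regularity is equivalent to

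$$p\in\mathcal K\setminus\{0\},\ \ R^\top p=0\quad\Longrightarrow\quad b^\top p>0. \tag{3}$$

**Assumption 3.** Each $(R_i,b_i)$ is regular. □

This is weaker than the full row rank of $R_i$ required in [1], [2]. In particular, it permits two-sided limits.

### B. Controller

The controller knows the current mode and keeps its state at switches. With gains $\eta,\rho>0$, it reads

$$\begin{aligned}
g&=\mathrm{col}\big(\nu_{\mathrm{eq}},\ \max(\nu_{\mathrm{in}}+\rho(R_{\mathrm{in},\sigma}\xi-b_{\mathrm{in},\sigma}),0)\big),\\
\dot\xi&=-\nabla J_\sigma(\xi)-R_\sigma^\top g+B^\xi_\sigma v+w,\\
\dot\nu&=\eta\,\mathrm{col}\big(R_{\mathrm{eq},\sigma}\xi-b_{\mathrm{eq},\sigma},\ (g_{\mathrm{in}}-\nu_{\mathrm{in}})/\rho\big)+B^\nu_\sigma v,\\
u&=M_u\xi,\qquad v=M_y\xi-y.
\end{aligned} \tag{4}$$

Here $w$ is a measurable disturbance, for instance a gradient or set-point error. We consider two choices of the input port.

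**Port (C)** is collocated: $B_i^\xi=kM_u^\top$ and $B_i^\nu=0$, with $0<k<2\mu$.

**Port (Q)** is the choice of [1], built from the storage matrix of [2] with a weight $c$ common to all modes:

$$\begin{bmatrix}B_i^\xi\\B_i^\nu\end{bmatrix}=\tfrac12P_{2,i}^{-1}\begin{bmatrix}M_u^\top\\0\end{bmatrix},\qquad P_{2,i}=\begin{bmatrix}\eta cI&\eta R_i^\top\\ \eta R_i&cI\end{bmatrix}.$$

Solving this linear system gives

$$B_i^\xi=\frac1{2\eta c}\Big(I-\frac{\eta}{c^2}R_i^\top R_i\Big)^{-1}M_u^\top,\qquad B_i^\nu=-\frac\eta cR_iB_i^\xi. \tag{5}$$

For port (Q) we always assume $c\ge c_0$, where $c_0$ is a sufficiently large constant. We set $\varepsilon=0$ for (C) and $\varepsilon=c^{-2}$ for (Q), so that $|B_i^\nu|\le C\varepsilon$. The closed-loop vector fields are globally Lipschitz in $X=\mathrm{col}(x,\xi,\nu)$, uniformly in $c$.

## III. Problem Statement and Solution Approach

### A. Problem Statement

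Fix a chatter bound $N_0\ge4N$. For $T\in(0,1]$, let $\mathcal S_T$ contain the signals with average dwell time $T$ [14], i.e., with at most $N_0+(t_2-t_1)/T$ switches in every interval $[t_1,t_2]$. Let $\mathcal S_0$ contain all switching signals.

Fix also $r_0\ge1$ and $\bar w\ge0$. We call a solution of (1), (4) *admissible* if $|X(0)|\le r_0$, $|w|\le\bar w$ and $\sigma\in\mathcal S_T$. Our goal is to determine, up to constant factors, the windup

$$W(t,T)=\sup\{|X(\tau)|:\ 0\le\tau\le t,\ X\text{ admissible}\}. \tag{6}$$

### B. Solution Approach

Under fast switching with duty ratios $\alpha\in\Delta$, the multipliers approximately integrate the residual of the *mixture* $(R_\alpha,b_\alpha)$. This system need not describe any physical mode, and it can be infeasible although every mode is regular.

We measure the defect of the mixtures by a static exponent. Upper bounds then follow from one mode-independent energy, averaged over a sliding window. Lower bounds follow from time-symmetric switching cycles, which cancel the leading ripple as in Strang splitting [15].

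## IV. The Windup Exponent

If every mixture is regular, we set $\gamma=0$. Otherwise, for $r\ge0$ let

$$\psi(r)=r+\max\{-b_\alpha^\top p:\ \alpha\in\Delta,\ p\in\mathcal K,\ |p|=1,\ |R_\alpha^\top p|\le r\}. \tag{7}$$

By (3), the maximum is over a nonempty compact set and is nonnegative. The function $\psi$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem.

A positive semialgebraic function of $r>0$ is asymptotic, as $r\downarrow0$, to a positive multiple of $r^\lambda$ for some rational $\lambda$ (Puiseux expansion, see [16]). Since $r\le\psi(r)\le C$ near zero, here $\lambda\in[0,1]$. We set

$$\gamma=1-\lambda/2\in[1/2,1].$$

**Lemma 1.** Let Assumption 3 hold.

(a) For all $p\in\mathcal K$ and every vertex $\alpha$ of $\Delta$,

$$-b_\alpha^\top p\le-a|p|+C|R_\alpha^\top p|. \tag{8}$$

If $\gamma=0$, then (8) holds for all $\alpha\in\Delta$.

(b) If $\gamma>0$, then for all $p\in\mathcal K$ and $\alpha\in\Delta$, with $0^0=1$,

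$$-b_\alpha^\top p\le C|p|^{1-\lambda}|R_\alpha^\top p|^\lambda. \tag{9}$$

(c) We have $\gamma=1$ if and only if some mixture is infeasible. We have $\gamma\le1/2$ if and only if some ball contains a feasible point of each mixture. □

**Proof.** For (a) and (b) we may take $|p|=1$. By (3) and compactness of the relevant set of pairs $(\alpha,p)$, we have $b_\alpha^\top p\ge a$ wherever $|R_\alpha^\top p|\le a$. Elsewhere, (8) holds for large $C$. Part (b) follows from the bound $\psi(r)\le Cr^\lambda$ on bounded intervals, taken at $r=|R_\alpha^\top p|$.

For (c), compactness gives $\psi(0^+)=\psi(0)$. By Farkas' lemma, this number is positive exactly when some mixture is infeasible.

Next, by (7)–(9), $\gamma\le1/2$ holds exactly when $-b_\alpha^\top p\le M|R_\alpha^\top p|$ on $\Delta\times\mathcal K$ for some $M$. By separation, this says that each set $\{R_\alpha\zeta-b_\alpha:|\zeta|\le M\}$ meets the polar cone $\{0\}\times\mathbb R^{n_{\mathrm{in}}}_{\le0}$ of $\mathcal K$. ■

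**Proposition 1.** Every rational $\gamma\in[1/2,1]$ occurs for a two-mode system that satisfies Assumptions 1–3 and has invertible matrices $R_i$. □

**Proof.** Take $\dot x=-x+u$ and $y=x$ in $\mathbb R^n$, with $J_i=\frac12|\xi|^2$. Impose the constraints

$$\hat y-\hat x=0,\qquad \hat u-\hat x=0,\qquad(\vartheta I-D)\hat u=-\mathbf e_{j+1},$$

where $D$ is the lower shift matrix and $0\le j<n$. The modes are $\vartheta=\pm1$, and both are invertible. The mixtures are $\vartheta\in[-1,1]$, and $\vartheta=0$ is not regular.

Consider a unit multiplier vector that is feasible in (7), and let $p$ be its third block. The first two blocks are $O(r)$, and hence

$$(\vartheta p_1-p_2,\ \dots,\ \vartheta p_{n-1}-p_n,\ \vartheta p_n)=O(r).$$

It follows that $p_{j+1}=\vartheta^jp_1+O(r)$ and $\vartheta^np_1=O(r)$. Since $|\vartheta^jp_1|\le|\vartheta^np_1|^{j/n}$, we get $\psi(r)\le Cr^{j/n}$ for $r\le1$.

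Conversely, take $\vartheta=r^{1/n}$, the first two blocks zero, and $p$ proportional to $(1,\vartheta,\dots,\vartheta^{n-1})$. This gives $\psi(r)\ge r^{j/n}/\sqrt n$, so $\lambda=j/n$. Replacing $-\mathbf e_{j+1}$ by $0$ gives $\lambda=1$. ■

## V. Closed-Loop Windup Bounds

### A. Preliminary estimates

Assumptions 1 and 2 hold throughout this subsection, and the three lemmas are proved in the Appendix. Let

$$E=1+\tfrac{k_0}2x^\top Px+\tfrac12|\xi|^2+\tfrac1{2\eta}|\nu|^2,\qquad \omega=\big(1+|x|^2+|\xi|^2+|g-\nu|^2\big)^{1/2}.$$

**Lemma 2.** For a suitable constant $k_0>0$, every admissible solution satisfies, almost everywhere and for every unit vector $p\in\mathcal K$,

$$\dot E\le-a\omega^2-b_\sigma^\top g+C+C\varepsilon^2E, \tag{10}$$

$$|\dot\xi+R_\sigma^\top\nu|+|\dot\nu|\le C\omega, \tag{11}$$

$$p^\top\dot\nu\ge\eta\,p^\top(R_\sigma\xi-b_\sigma)-C\varepsilon\omega. \tag{12}$$

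□

Inequality (10) shows no damping of the multipliers. To recover it, let $\varphi(\tau)=2\sin^2(\pi\tau)$ and $\langle f\rangle(t)=\int_0^1\varphi(\tau)f(t+\tau)\,d\tau$. Define

$$V=\langle E\rangle,\qquad\Omega=\langle\omega^2\rangle^{1/2},\qquad\bar p=\langle g\rangle\in\mathcal K,\qquad\bar\alpha=\langle\mathbf e_\sigma\rangle\in\Delta.$$

Inside a bracket, $\bar p$ is frozen at its value at time $t$. The vector fields grow at most linearly, so $|\dot E|\le CE$. Hence $aE\le V\le CE$, and it suffices to bound $V$.

**Lemma 3.** Along every admissible solution,

$$|\bar p|^2\le CV,\qquad V\le C(|\bar p|^2+\Omega^2), \tag{13}$$

$$\dot V\le-a\Omega^2-b_{\bar\alpha}^\top\bar p+C+C\varepsilon^2V, \tag{14}$$

$$|R_{\bar\alpha}^\top\bar p|\le C\Omega. \tag{15}$$

If $T>0$, then for all $\beta\in(0,1]$, with $C$ independent of $\beta$,

$$\langle|R_\sigma^\top\bar p|\rangle\le C\beta|\bar p|+\frac{C\Omega}{\beta T}. \tag{16}$$

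□

An *$\alpha$-cycle* of length $h$ runs through the modes $1,\dots,N$ and then $N,\dots,1$, spending time $\alpha_ih/2$ at each visit to mode $i$. An interval of length $\tau$ meets at most $\tau/h+2$ cycles, and each cycle contributes at most $2N$ switches. Therefore any concatenation of cycles of a common length $h\ge2NT$ belongs to $\mathcal S_T$.

**Lemma 4.** If $\sigma$ is an $\alpha$-cycle on an interval $\mathcal I$ of length $h\le1$, then for every unit vector $p\in\mathcal K$,

$$\int_{\mathcal I}p^\top\dot\nu\ \ge\ \eta\int_{\mathcal I}p^\top(R_\alpha\xi-b_\alpha)-C(h+\varepsilon)\int_{\mathcal I}\omega. \tag{17}$$

□

### B. The windup law

**Theorem 1.** Let Assumptions 1–3 hold, and use port (C), or port (Q) with $c\ge c_0$. There are constants $a,C,\varepsilon_0>0$ such that the following holds for all $t\ge1$ and $T\in[0,1]$, with $s=\min(t,T^{-2})$.

(i) If $\gamma=0$, then $W(t,T)\le C$.

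(ii) If $\gamma>0$ and $\varepsilon\sqrt s\le\varepsilon_0$, then $W(t,T)\le Cs^\gamma$.

(iii) In the situation of (ii), if $\gamma>1/2$ or $\bar w>0$, then $W(t,T)\ge as^\gamma$. □

The condition $\varepsilon\sqrt s\le\varepsilon_0$ always holds for port (C). For port (Q) it holds for all $t$ whenever $T\ge c^{-2}/\varepsilon_0$.

**Proof.** *Step 1: proof of (i).* At any instant where $-b_{\bar\alpha}^\top\bar p\le-a|\bar p|+C\Omega$, the bounds (13), (14) and $\Omega\ge1$ give

$$\dot V\le-a\sqrt V+C+C\varepsilon^2V. \tag{18}$$

If $\gamma=0$, this applies at all times by (8) and (15). Choose a constant level above all admissible values $V(0)$ at which $-a\sqrt V+C<0$. For $c_0$ large, the right side of (18) is negative at that level. Hence $V$ never crosses it.

*Step 2: proof of (ii).* We take $\varepsilon_0\le1$. By (9), (13) and (15), we have $-b_{\bar\alpha}^\top\bar p\le CV^{(1-\lambda)/2}\Omega^\lambda$. Young's inequality and $V\ge1$ turn (14) into

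$$\dot V\le-a\Omega^2+CV^{1-\frac1{2\gamma}}+C\varepsilon^2V. \tag{19}$$

Suppose first that $s=t$. Then $U=V^{1/(2\gamma)}$ satisfies $\dot U\le C+C\varepsilon^2U$, and $\varepsilon^2t\le1$. Hence $U\le Ct$ on $[0,t]$, as required.

Suppose now that $s=T^{-2}$. Average the vertex inequality (8) over the window and apply (16) with a small constant $\beta$. This gives constants $a_1,C_1>0$ with

$$-b_{\bar\alpha}^\top\bar p\le-a_1|\bar p|+C_1\Omega/T.$$

Consider an instant at which $V=Ls^{2\gamma}$, where $L$ is a constant to be chosen. If $C_1\Omega/T\le a_1|\bar p|/2$, then (18) holds. Since $s\ge1$ and $\gamma\le1$, it yields

$$\dot V\le s^\gamma\big(-a\sqrt L+C+C\varepsilon_0^2L\big).$$

Otherwise (13) gives $\Omega^2\ge aV/s$, and (19) yields

$$\dot V\le s^{2\gamma-1}\big(-aL+CL^{1-\frac1{2\gamma}}+C\varepsilon_0^2L\big).$$

Choose $L$ large, in particular above all admissible $V(0)$, and then $\varepsilon_0$ small. Both bounds are then negative, so $V\le Ls^{2\gamma}$ at all times.

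*Step 3: a consequence of small windup.* Suppose that $W(t,T)\le H:=\kappa s^\gamma$ with $0<\kappa<1$. We derive a contradiction when $\kappa$ is below a constant. Note that $H\ge r_0\ge1$, so $s\ge1/\kappa$ is large.

Let $m=\lfloor s\rfloor-1$ and integrate (19) over $[0,m]$. There we have $V\le CH^2$, and also $\varepsilon^2H^2\le H^2/s\le H^{2-1/\gamma}$. Thus every admissible solution satisfies

$$\int_1^m\omega^2\le\int_0^m\Omega^2\le CsH^{2-1/\gamma},\qquad\text{so}\qquad\int_1^m\omega\le C\kappa^{1-\frac1{2\gamma}}s^{\gamma+\frac12}. \tag{20}$$

Let $\ell$ be the reciprocal of a positive integer, to be fixed in Step 5 independently of $\kappa$. Since $s$ is large, we can choose $h\in[2Ns^{-1/2},4Ns^{-1/2}]$ with $\ell/h$ an integer. As $T\le s^{-1/2}$, concatenations of cycles of length $h$ belong to $\mathcal S_T$.

For such a signal, let $\alpha(\tau)$ be the duty vector of the cycle in progress. Summing (17) and using (20), we obtain for every unit $p\in\mathcal K$

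$$\int_1^mp^\top(R_{\alpha(\tau)}\xi-b_{\alpha(\tau)})\,d\tau\le\frac{2H}\eta+\frac C{\sqrt s}\int_1^m\omega\le C\kappa^{1-\frac1{2\gamma}}s^\gamma. \tag{21}$$

*Step 4: proof of (iii) for $\gamma>1/2$.* Let $(\alpha,p)$ attain the maximum in (7) for $r=s^{-1/2}$. Since $\lambda<1$ and $s$ is large,

$$-b_\alpha^\top p=\psi(r)-r\ge as^{\gamma-1}.$$

Take $\ell=1$ and $w=0$, and repeat the $\alpha$-cycle. By (20), the left side of (21) is at least

$$as^\gamma-r\int_1^m\omega\ \ge\ \big(a-C\kappa^{1-\frac1{2\gamma}}\big)s^\gamma.$$

This contradicts (21) for small $\kappa$.

*Step 5: proof of (iii) for $\gamma=1/2$ and $\bar w>0$.* Some mixture violates (3). Hence there are $\alpha\in\Delta$ and a unit $p\in\mathcal K$ with $R_\alpha^\top p=0$ and $b_\alpha^\top p\le0$. Choose $j$ with $\alpha_j>0$ and $b_j^\top p\le0$. By Assumption 3, $R_j^\top p\ne0$. Put

$$\Phi(\xi)=p^\top(R_j\xi-b_j),\qquad e=R_j^\top p/|R_j^\top p|.$$

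For a constant $0<\delta_0\le\alpha_j$, let $\delta=\delta_0/H$ and $\alpha^\pm=(1\mp\delta)\alpha\pm\delta\mathbf e_j$. Both vectors lie in $\Delta$, and for all $\xi$

$$p^\top(R_{\alpha^\pm}\xi-b_{\alpha^\pm})\ge\pm\delta\,\Phi(\xi). \tag{22}$$

We build a solution on consecutive blocks of length $\ell$. From the state at the start of a block, consider the two continuations $X^\pm$ driven by $\alpha^\pm$-cycles and $w=\pm\bar we$. Both are admissible, so both are bounded by $H$.

Their modes differ on a set of measure at most $C\delta\ell$. On that set, the change of mode alters the vector field by at most $CH$. Grönwall's inequality therefore gives $|X^+-X^-|\le C(\bar w+\delta_0)\ell$ on the block. Substituting this into the equation for $\xi$, with $\tau$ measured from the start of the block, we get

$$|\xi^+(\tau)-\xi^-(\tau)-2\bar w\tau e|\le C\bar w\ell^2+C\delta_0\ell.$$

These constants do not depend on $\ell$ or $\delta_0$. Fixing both small enough, we obtain

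$$\int_0^\ell\big(\Phi(\xi^+)-\Phi(\xi^-)\big)\ge|R_j^\top p|\,\ell^2(\bar w-C\bar w\ell-C\delta_0)\ge\tfrac12|R_j^\top p|\,\bar w\ell^2.$$

So for at least one sign, $\pm\int_0^\ell\Phi(\xi^\pm)\ge\frac14|R_j^\top p|\bar w\ell^2$. Keep that continuation and repeat on the next block.

By (22), the left side of (21) is then at least $as/H=a\sqrt s/\kappa$. The right side is $C\sqrt s$, which is a contradiction for small $\kappa$. ■

**Remark 1.** With port (C), every positive average dwell time gives boundedness, for all $\eta,\rho>0$. If $\bar w>0$, the windup under arbitrary switching is either bounded or at least of order $\sqrt t$. The costs and the gains $\eta,\rho,k$ affect only the constants. □

### C. The dwell-time threshold of port (Q)

Port (Q) feeds the output error into the multipliers. The next result shows that the resulting restriction in Theorem 1 has the right order.

**Theorem 2.** Fix $\eta>0$. There are a four-mode system satisfying Assumptions 1–3, with invertible $R_i$, and a constant $a>0$ with the following property. With port (Q), $w=0$ and $c$ sufficiently large, every mode is exponentially stable. However, cycling through the modes and holding each for a time $T\in(0,ac^{-2}]$ produces an exponentially growing solution. □

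**Proof.** Take $\dot x=-x+u$ and $y=x$ in $\mathbb R^2$, with $J_i=\frac12|\xi|^2$. For $\vartheta_i=(i-1)\pi/2$, impose

$$\hat y-\hat x=0,\quad\hat u-\hat x=0,\quad\hat y_2+\hat y_1\cos\vartheta_i=0,\quad\hat u_2-\hat u_1\sin\vartheta_i=0.$$

Each $R_i$ is invertible because $\cos\vartheta_i+\sin\vartheta_i\neq0$. Let $p=\mathrm{col}(0,-1,0,1,1,-1)$ and $q_i=R_i^\top p$. Then

$$q_i^\top\xi=\hat y_1\cos\vartheta_i+\hat u_1\sin\vartheta_i,\qquad\textstyle\sum_iq_i=0.$$

The closed loop is $\dot X=F_\sigma X$, where $F_i$ is analytic in $\iota=1/c$ near $0$. Put $\bar F=\sum_iF_i$ and $e=\mathrm{col}(0,0,p)$, so that $|e|^2=4$.

We have $F_ie=\mathrm{col}(0,-q_i,0)$. By (5), $p^\top B_j^\nu=-\frac12\iota^2(\sin\vartheta_j,\,0)+O(\iota^4)$. Consequently $\bar Fe=0$, $e^\top\bar F=O(\iota^4)$, and

$$e^\top F_jF_ie=-\eta\,q_j^\top q_i+\tfrac12\iota^2\sin\vartheta_j\cos\vartheta_i+O(\iota^4). \tag{23}$$

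At $\iota=0$, each $F_\alpha$ is block triangular. Its characteristic polynomial is $(z+1)^2\prod_l(z^2+z+\eta s_l^2)$, where $s_l$ are the singular values of $R_\alpha$. Hence every $F_i$ is Hurwitz for small $\iota$. The uniform mixture of the $R_i$ has rank five, so $0$ is an algebraically simple eigenvalue of $\bar F$, uniformly isolated for small $\iota$. Since $e^\top\bar F=O(\iota^4)$, it has a left eigenvector $e+O(\iota^4)$.

Write the monodromy matrix as $\exp(TF_4)\cdots\exp(TF_1)=I+TG$. The matrix $G$ is analytic in $(T,\iota)$, and

$$G=\bar F+\frac T2\Big(\bar F^2+\sum_{j>i}(F_jF_i-F_iF_j)\Big)+O(T^2).$$

Near $(0,0)$, it has a real eigenvalue $z(T,\iota)$ that is analytic and satisfies $z(0,\iota)=0$. The first-order perturbation formula and (23) give

$$\partial_Tz(0,\iota)=\frac{\iota^2}{16}\sum_{j>i}\sin(\vartheta_j-\vartheta_i)+O(\iota^4)=\frac{\iota^2}8+O(\iota^4).$$

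Thus $z=T\big(\iota^2/8+O(\iota^4)+O(T)\big)$, which is positive for small $\iota$ and $0<T\le a\iota^2$. The monodromy matrix then has the eigenvalue $1+Tz>1$. ■

**Remark 2.** The sufficient dwell time in [1, Remark 1] is $\ln\gamma_{\mathrm f}/(2\tau)$. Here $\tau\le C/c$ is the certified decay rate, and $\gamma_{\mathrm f}$ bounds the factor by which the Lyapunov function jumps. If $R_i\ne R_j$, then $P_{2,j}-P_{2,i}$ has the eigenvalue $\eta|R_j-R_i|$, so a factor valid at all states satisfies $\gamma_{\mathrm f}\ge1+a/c$. That dwell time therefore stays bounded away from zero as $c\to\infty$. Theorems 1 and 2 show that the order needed for boundedness in the worst case is $c^{-2}$. □

**Remark 3.** The system in Theorem 2 has $\gamma=1/2$. With port (C) and $w=0$, its energy $E$ is nonincreasing, because the last two terms of (27) below are absent. The hypothesis $\bar w>0$ in Theorem 1(iii) therefore cannot be dropped when $\gamma=1/2$. □

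## VI. Application to DC Microgrids

### A. Input limits

Consider the RLC network model of [1], with its passive output. Suppose that faults change loads, line resistances and source ratings, but not capacitances or inductances. If the load admittances and line resistances stay positive, the stored energy provides the matrix $P$ of Assumption 1.

**Proposition 2.** Let Assumptions 1 and 3 hold. Suppose that the constraints consist of the steady-state equations

$$A_i\hat x+B_i\hat u+d_i=0,\qquad\hat y=B_i^\top P\hat x,$$

and of input limits $R_u\hat u\le b_{u,i}$, where $R_u$ does not depend on the mode. Then $\gamma=0$. □

**Proof.** Each $A_\alpha$ satisfies the Lyapunov inequality of Assumption 1 and is therefore invertible. So the mixed equalities are independent and can be solved for every $\hat u$. If $\hat u_i$ is strictly feasible in mode $i$, then $\sum_i\alpha_i\hat u_i$ satisfies the mixed limits strictly. ■

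The simulations in [1] use limits of this kind. For such limits, Theorem 1(i) gives boundedness without any dwell time.

### B. A load-voltage limit

Let a voltage-setting bus with voltage $u$ feed a capacitive load bus through one line. With load voltage $x_1$ and line current $x_2=y$, the model is

$$c_{\mathrm f}\dot x_1=-Y_\sigma x_1+x_2,\qquad l_{\mathrm{line}}\dot x_2=-x_1-Z_\sigma x_2+u.$$

In the healthy mode, $(Z_1,Y_1)=(Z,Y)$ with $Z,Y>0$. In the faulty mode the line resistance doubles and half of the load is shed, so $(Z_2,Y_2)=(2Z,Y/2)$. The steady-state ratio of the two bus voltages is the same in both modes.

Take $\xi=\mathrm{col}(\hat x_1,\hat x_2,\hat u)$, $\hat y=\hat x_2$ and $J_i=\frac12|\xi-\xi^*|^2$. With $v_{\min}>0$, the constraints are

$$-Y_i\hat x_1+\hat x_2=0,\quad-\hat x_1-Z_i\hat x_2+\hat u=0,\quad-\hat x_1\le-v_{\min},\quad\hat u\le v_{\max}. \tag{24}$$

Both modes are regular exactly when the headroom $\chi=(v_{\max}-v_{\min})/(ZYv_{\min})$ exceeds $1$.

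**Proposition 3.** For the constraints (24),

$$\gamma=0\ \text{ if }\chi>\tfrac98,\qquad\gamma=\tfrac12\ \text{ if }\chi=\tfrac98,\qquad\gamma=1\ \text{ if }1<\chi<\tfrac98.$$

In the last case, use port (C) with $w=0$ and $X(0)=0$. For every large $t$, there is a fault that recurs with a period of order $t^{-1/2}$, clears before time $t$, and causes $u\ge at$ at some instant before $t+1$. □

**Proof.** A mixture is feasible exactly when $(1+Z_\alpha Y_\alpha)v_{\min}\le v_{\max}$, and regular exactly when this inequality is strict. Moreover,

$$Z_\alpha Y_\alpha=ZY(1+\alpha_2)(1-\alpha_2/2),$$

with maximum $\frac98ZY$ at $\alpha_2=\frac12$. The feasible sets are uniformly bounded, so Lemma 1(c) gives the values of $\gamma$.

Now let $1<\chi<9/8$ and $\alpha=(\frac12,\frac12)$. The kernel of $R_\alpha^\top$ is spanned by

$$p=\mathrm{col}(-Z_\alpha,\,-1,\,1+Z_\alpha Y_\alpha,\,1)\in\mathcal K,$$

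and $b_\alpha^\top p<0$. Repeat the $\alpha$-cycle with $h=h_0t^{-1/2}$. By (19), we have $V\le Ct^2$ on $[0,t]$ and $\int_0^t\Omega^2\le Ct^2$. Hence $\int_0^t\omega\le Ct^{3/2}$. For a small constant $h_0$, Lemma 4 then gives $p^\top\nu\ge at$ at all cycle ends in $[t/2,t]$.

Choose $t_1\in[t/2,t-1]$ with $\Omega(t_1)\le C\sqrt t$. On $t_1+[\frac14,\frac34]$ the window weight is at least $1$. This interval therefore contains an instant $t_2$ with $\omega(t_2)\le C\sqrt t$. It also contains a cycle end, and by (28) and (29) below, $|\nu-\bar p(t_1)|\le C\sqrt t$ throughout it.

Since $\varphi$ is Lipschitz, $|\bar\alpha-\alpha|\le Ch$. Thus (15) gives $|R_\alpha^\top\bar p(t_1)|\le C\sqrt t$. Together, these estimates show that

$$X(t_2)=\Gamma\,\mathrm{col}(0,0,p)+O(\sqrt t),\qquad\Gamma\ge at. \tag{25}$$

Let the fault clear at $t_2$. The function $X(t_2+\cdot)/\Gamma$ solves the healthy closed loop with $b_1$ and $\xi^*$ divided by $\Gamma$. As $t\to\infty$, it converges uniformly on $[0,1]$ to the solution with $b_1=0$ and $\xi^*=0$ that starts at $\mathrm{col}(0,0,p)$.

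Near time $0$, both inequality terms in this limit are active, so the dynamics are linear and

$$\dot u=-(1+\rho)u-\nu_2-\nu_4+k(\hat x_2-x_2).$$

Initially $\dot u=0$, $\dot\nu=0$, $\dot x=0$ and $\dot{\hat x}_2=Z_\alpha-Z=Z/2$. Hence $\ddot u(0)=kZ/2>0$, and the limit has $u>0$ at some fixed time in $(0,1)$. Multiplying by $\Gamma$ proves the claim. ■

## VII. Conclusions

For passive modes with a common storage function, the order of the windup of the collocated primal-dual FTC loop is determined by the convex combinations of its constraint systems. Checking each fault mode separately does not rule out windup. If every mixture is regular, no dwell time is needed. Otherwise the peak has order $\min(t,T^{-2})^\gamma$ with a rational $\gamma\in[1/2,1]$, where the lower bound at $\gamma=1/2$ requires a disturbance.

For large $c$, the port of [1] obeys the same law down to dwell times of order $c^{-2}$. When $\gamma>0$, we claim no long-horizon law for that port below this order, where it can be exponentially unstable. Delayed diagnosis, multiplier resets and modes without a common storage function are left for future work.

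## References

[1] W. H. Syed, J. E. Machado, and J. Schiffer, "A primal-dual-based active fault-tolerant control scheme for cyber-physical systems: Application to DC microgrids," arXiv:2602.08633, 2026.

[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 43–48, 2019.

[3] P. Cisneros-Velarde, S. Jafarpour, and F. Bullo, "Distributed and time-varying primal-dual dynamics via contraction analysis," arXiv:2003.12665, 2020.

[4] M. Vaquero and J. Cortés, "On the regularization of primal-dual dynamics in time-dependent nonconvex optimization," arXiv:2610.19916, 2026.

[5] G. Bianchin, J. I. Poveda, and E. Dall'Anese, "Online optimization of switched LTI systems using continuous-time and hybrid accelerated gradient flows," arXiv:2008.03903, 2020.

[6] G. Bianchin, J. Cortés, J. I. Poveda, and E. Dall'Anese, "Time-varying optimization of LTI systems via projected primal-dual gradient flows," arXiv:2101.01799, 2021.

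[7] M. Baradaran, J. H. Le, and A. R. Teel, "Analyzing the effect of persistent asset switches on a class of hybrid-inspired optimization algorithms," arXiv:2104.10307, 2021.

[8] V. Shenoy, D. Ajeyemi, M. Abdelgalil, G. Cavraro, E. Dall'Anese, and J. I. Poveda, "On the stability of power systems with AI data centers: A multi-equilibrium switched DAE framework," arXiv:2610.16768, 2026.

[9] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control Optim.*, vol. 15, pp. 163–176, 1977.

[10] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[11] M. J. Neely and H. Yu, "Online convex optimization with time-varying constraints," arXiv:1702.04783, 2017.

[12] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

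[13] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, vol. 10, pp. 569–590, 2009.

[14] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. 38th IEEE Conf. Decision and Control*, 1999, pp. 2655–2660.

[15] G. Strang, "On the construction and comparison of difference schemes," *SIAM J. Numer. Anal.*, vol. 5, pp. 506–517, 1968.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

## Appendix

### A. Proof of Lemma 2

Put $z=R_\sigma\xi-b_\sigma$ and write $\dot\nu=\eta q+B^\nu_\sigma v$. On equality rows, $q_j=z_j$ and $g_j=\nu_j$. On inequality rows,

$$q_j=(g_j-\nu_j)/\rho=\max(z_j,-\nu_j/\rho)\ge z_j,$$

with equality whenever $g_j\ne0$. This proves (12), and (11) follows directly from (4).

The same relations give $g^\top z=g^\top q$ and $(g-\nu)^\top q=|g-\nu|^2/\rho$. Therefore

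$$-\xi^\top R_\sigma^\top g+\nu^\top q=-b_\sigma^\top g-|g-\nu|^2/\rho. \tag{26}$$

By Assumption 1, $x^\top PA_ix\le-a_P|x|^2$ for some $a_P>0$. By Assumption 2, $\xi^\top\nabla J_i(\xi)\ge\mu|\xi|^2-|\nabla J_i(0)||\xi|$. With (26), we obtain

$$\begin{aligned}\dot E\le{}&-k_0a_P|x|^2-\mu|\xi|^2-|g-\nu|^2/\rho-b_\sigma^\top g+k_0y^\top u+\xi^\top B^\xi_\sigma v\\&+C\varepsilon|\nu||v|+C(|x|+|\xi|),\end{aligned} \tag{27}$$

where the last term comes from $d_\sigma$, $\nabla J_\sigma(0)$ and $w$.

For port (C), take $k_0=k$. Then

$$k_0y^\top u+\xi^\top B^\xi_\sigma v=k\hat u^\top\hat y\le\tfrac k2|\xi|^2,$$

which is absorbed because $k<2\mu$.

For port (Q), take $k_0$ so small that $k_0y^\top u\le\frac12k_0a_P|x|^2+\frac12\mu|\xi|^2$. By (5), $|\xi^\top B^\xi_\sigma v|\le C\omega^2/c$, which is absorbed when $c_0$ is large.

In both cases, Young's inequality applied to the last two terms of (27) gives (10). ■

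### B. Proof of Lemma 3

The weight $\varphi$ has integral $1$, increases on $[0,\frac12]$ and decreases on $[\frac12,1]$. By (11) and the Cauchy–Schwarz inequality, for every $\tau\in[0,1]$,

$$\varphi(\tau)\,|\nu(t+\tau)-\nu(t+\tfrac12)|^2\le C\varphi(\tau)\Big|\int_{1/2}^\tau\omega(t+\tau')^2\,d\tau'\Big|\le C\Omega^2. \tag{28}$$

Integrating over $\tau$ and using $|g-\nu|\le\omega$, we get

$$|\nu(t+\tfrac12)-\bar p|^2+\langle|\nu-\bar p|^2\rangle+\langle|g-\bar p|^2\rangle\le C\Omega^2. \tag{29}$$

Together with $|g|^2\le CE$ and $E\le C(\omega^2+|\nu|^2)$, this proves (13). It also gives $\langle b_\sigma^\top g\rangle=b_{\bar\alpha}^\top\bar p+O(\Omega)$. Averaging (10) and applying Young's inequality then proves (14).

Let $f$ be a vector function on the window with $|f|\le1$ and Lipschitz constant $L$. By (11), (29) and integration by parts,

$$\langle f^\top R_\sigma^\top\bar p\rangle\le-\langle f^\top\dot\xi\rangle+C\Omega=\int_0^1\big((\varphi f)'\big)^\top\xi\,d\tau+C\Omega\le C(1+L)\Omega. \tag{30}$$

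Here we used $\varphi(0)=\varphi(1)=0$ and $|\varphi'|\le C\sqrt\varphi$. Taking $f$ constant proves (15).

For (16), let $\zeta$ be the distance to the set of switching instants in the window, divided by $\beta T$ and capped at $1$. Take $f=\zeta R_\sigma^\top\bar p/|R_\sigma^\top\bar p|$, with $f=0$ where the denominator vanishes. Since $\zeta$ vanishes at the switches, $f$ is Lipschitz with $L=1/(\beta T)\ge1$. Hence (30) gives

$$\langle\zeta|R_\sigma^\top\bar p|\rangle\le C\Omega/(\beta T).$$

The set where $\zeta<1$ has measure at most $2\beta T(N_0+1/T)\le C\beta$, so it contributes at most $C\beta|\bar p|$ to $\langle|R_\sigma^\top\bar p|\rangle$. This proves (16). ■

### C. Proof of Lemma 4

Let $\mathcal I=[t_0,t_0+h]$ and $S(\tau)=\int_{t_0}^\tau(R_\sigma-R_\alpha)$. Then $|S|\le Ch$, and $S$ vanishes at both ends of $\mathcal I$. About the midpoint of $\mathcal I$, the function $R_\sigma$ is even almost everywhere and $S$ is odd. Hence $\int_{\mathcal I}SR_\sigma^\top=0$, and integration by parts gives

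$$\int_{\mathcal I}(R_\sigma-R_\alpha)\xi=-\int_{\mathcal I}S\,\big(\dot\xi+R_\sigma^\top\nu(t_0)\big).$$

By (11), $|\dot\xi+R_\sigma^\top\nu(t_0)|\le C\omega+C\int_{\mathcal I}\omega$. The right side therefore has norm at most $Ch\int_{\mathcal I}\omega$. Since $\int_{\mathcal I}b_\sigma=hb_\alpha$, integrating (12) over $\mathcal I$ proves (17). ■
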